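# The Topology of Round-Differential-Privacy and Applications to Dark Pool Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trusted curator model of Chiang, David, Gama and Lebeda, every client submits a private input and receives a private output. *Round-differential-privacy* protects both against a coalition of all other clients. We ask which market rules a curator can carry out under this guarantee. We answer the question for large markets with finitely many kinds of inputs and outputs, where $\delta$ and the fraction of wrongly served clients tend to zero. If only inputs are protected, every rule can be implemented. If outputs are protected too, a rule can be implemented at all privacy levels exactly when it can be approximated, to any accuracy, by a *continuous* function of the order book. We also give an exact criterion for each fixed level. When privacy is required only conditionally on one of $r$ equally likely public seeds, the optimal failure probability for small $\varepsilon^{\mathsf{out}}$ is $\min\{1,(g-1)/r\}$, where $g$ is a Schwarz genus of the rule.

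The uniform-price double auction whose orders may list arbitrary subsets of $l\ge2$ prices has genus $l$. Without seeds, no round-differentially-private version of it guarantees a constant fraction of the optimal volume, for any constant privacy budgets. With limit orders the obstruction disappears. Finally, a colorless task, with validity judged on the frequent inputs, is implementable exactly when it is wait-free solvable. Implementability is therefore undecidable, even with three kinds of inputs.

**Keywords and phrases** Differential Privacy, Dark Pools, Continuous Selections, Wait-free Computation

## 1 Introduction

When only the inputs of clients must be protected, the curator of a large market has a universal method. It computes a noisy histogram of the orders, chooses any valid outcome for that histogram, and tells each client its part. Near a tie, the noise decides between very different outcomes, and this does no harm to input privacy.

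Chiang, David, Gama and Lebeda [6] observed that the outputs of corrupted clients can also betray the *output* of an honest client. They introduced correlated-output-differential-privacy to bound this leakage, and called its conjunction with input privacy round-differential-privacy (round-DP). They proposed mechanisms for volume matching and double auctions, and asked for general techniques that achieve the new guarantee. A prior question seems not to have been raised: *which rules can a round-DP curator implement at all?*

The universal method no longer works. If noise decides between two market-wide outcomes, the corrupted clients see which one was chosen, and so learn about the honest output. Output privacy forces the aggregate outcome to be nearly determined by the order book. Input privacy forces it to change slowly with the book. The curator must therefore compute an essentially continuous function, although it has unlimited private randomness.

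In this work, we show that this is the only obstruction. Throughout, inputs and outputs range over fixed finite sets, and a vanishing fraction of clients may be served wrongly. We characterize the implementable rules at every privacy level (§3). We give one mechanism that implements all of them, and bound the required number of clients from both sides by Lipschitz constants (§4.1, §4.2). For the remaining rules, we determine how much a public random seed helps at small output privacy budgets (§4.3).

The obstruction occurs in natural markets (§5). It rules out uniform-price auctions with the order format of [6], and we give a direct counterexample to the privacy claimed for the auction proposed there. It also rules out equilibrium routing between two venues. On colorless tasks, a round-DP curator has exactly the power of asynchronous wait-free processes.

### 1.1 Related Work

**Differentially private markets.** Input privacy in the curator model is the joint differential privacy of Kearns et al. [18]. It is achievable for allocation [17], for equilibrium selection in large aggregative games [8], and for call auctions with logarithmic loss [9]. Our input privacy argument is the billboard argument of [17]. These works do not protect correlated outputs. The impossibility result for output privacy in [6, Lemma 6] concerns exact conservation of assets, and is circumvented there by freezing liquidity. Ours persist when conservation is dropped. A recent survey [1] records the mechanisms of [6] with their claimed guarantees. We know of no earlier characterization of round-DP.

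**Topology and stability.** Sperner and Borsuk–Ulam arguments give lower bounds for replicable learning [10, 5, 2]. Related geometric and stability quantities govern the random bits used by replicable and private algorithms [3, 16]. Those results demand repeatable outputs or limit the algorithm's coins. Round-DP explicitly does neither, and our task is to derive continuity from it. Continuity is an axiom in topological social choice [7].

**Topology and computation.** The genus is due to Schwarz [21], and Smale [22] used it to bound branching in algorithms. Our construction of seeds uses the covering trick of Kolmogorov and Ostrand [20]; shifted thresholds play a similar role in [10]. The topological theory of wait-free computation is developed in [15, 13].

## 2 Preliminaries

**Round-differential-privacy.** Let $X$ be a set of $k\ge2$ inputs, one of which is the dummy $\bot$. A client with input $x$ must receive an output from a finite nonempty set $Y_x$. Put $W=\{(x,y):y\in Y_x\}$ and $m=|W|$. A mechanism maps $\mathbf x\in X^n$ to random outputs $y_1,\dots,y_n$ and possibly a public output. It need not treat clients symmetrically. The *view* $V_i$ consists of the public output and all $y_j$ with $j\ne i$. Two input vectors are *neighbours at $i$* if they differ only at $i$ and one of them has $\bot$ there.

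▶ **Definition 1** (Round-DP [6]). *A mechanism is $(\alpha,\delta)$-input-DP if, for all neighbours $\mathbf x,\mathbf x'$ at $i$ and all events $A$,*
$$\Pr\nolimits_{\mathbf x}[V_i\in A]\le e^{\alpha}\Pr\nolimits_{\mathbf x'}[V_i\in A]+\delta.$$
*It is $(\varepsilon,\delta)$-correlated-output-DP if, for all $\mathbf x,i,A$ and all $S$ with $0<\Pr_{\mathbf x}[y_i\in S]<1$,*
$$\Pr\nolimits_{\mathbf x}[V_i\in A\mid y_i\in S]\le e^{\varepsilon}\Pr\nolimits_{\mathbf x}[V_i\in A\mid y_i\notin S]+\delta.$$
*It is $(\alpha,\varepsilon,\delta)$-round-DP if both hold.*

Thus $\alpha=\varepsilon^{\mathsf{in}}$ and $\varepsilon=\varepsilon^{\mathsf{out}}$. We do not model a liquidity provider. Adding one only enlarges the view, so our negative results still apply. Our positive results assume that any residual imbalance is kept from the adversary.

**Topological tools.** We write $\Delta(\cdot)$ for the probability simplex. Norms and distances $d$ are $\ell_1$ unless marked otherwise. We use three known results.

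- *KKM lemma* [19]. Let $K_1,\dots,K_l\subseteq\Delta([l])$ be closed. If every $\lambda$ lies in some $K_a$ with $\lambda_a>0$, then the $K_a$ have a common point.
- *Approximate selection* [4]. Consider a correspondence between simplices with closed graph and nonempty convex values. For every $\gamma>0$, some continuous map has its graph within $\gamma$ of the graph of the correspondence.
- *Colorless computability* [13, Ch. 4]. A colorless task assigns to each nonempty $A\subseteq X$ a nonempty simplicial complex $\mathcal C(A)$ on a finite set $Y$, monotonically in $A$. It is wait-free solvable by $k$ or more processes in read/write memory if and only if there is a continuous $\varphi:\Delta(X)\to\Delta(Y)$ with $\operatorname{supp}\varphi(\mu)\in\mathcal C(\operatorname{supp}\mu)$ for all $\mu$. This is undecidable for $k=3$, as loop agreement shows [12, 14].

## 3 Market rules in the trusted curator model

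We first define rules (§3.1), then the geometric notions that govern them (§3.2), and finally state the characterization (§3.3).

### 3.1 Rules and their implementation

A *book* is a distribution $\mu\in\Delta(X)$. A *profile* is a distribution $\pi\in\Delta(W)$, and its marginal $\pi_X$ is its book. For a kernel $q$, the profile $\mu\otimes q$ gives mass $\mu(x)q(y|x)$ to $(x,y)$. A round produces the *realized profile* $\hat\pi$, the empirical distribution of the pairs $(x_i,y_i)$.

▶ **Definition 2** (Rule). *A rule is a closed set $\Gamma\subseteq\Delta(W)$ containing at least one profile with each book. The error of a mechanism is $\max_{\mathbf x}\mathbb E_{\mathbf x}\,d(\hat\pi,\Gamma)$. The rule is $(\alpha,\varepsilon)$-implementable if there are $(\alpha,\varepsilon,\delta_n)$-round-DP mechanisms for $n$ clients such that $\delta_n$ and the error tend to $0$ as $n\to\infty$.*

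### 3.2 Genus and closeness

▶ **Definition 3** (Genus). *A section is a continuous map $f:\Delta(X)\to\Delta(W)$ with $f(\mu)_X=\mu$. The genus $g(\Gamma)$ is the least $g$ such that, for every $\gamma>0$, there are sections $f_1,\dots,f_g$ with*
$$\min_a d(f_a(\mu),\Gamma)\le\gamma\quad\text{for all books }\mu.$$

Genus one means that a single continuous function follows the rule to any given accuracy. Enlarging a rule cannot increase its genus.

Output privacy permits the view to change the odds of an honest event by a factor $e^\varepsilon$. This turns a probability $p$ into at most
$$T(p)=\frac{e^\varepsilon p}{1-p+e^\varepsilon p}.$$
The function $T$ is increasing and concave, and $T(p)\le p+\varepsilon/4$. For two profiles, let
$$D(\pi,\pi')=\max_{x\in X,\;S\subseteq Y_x}\Big(\pi(x,S)-\pi'_X(x)\,T\big(\pi'(S|x)\big)\Big),$$
where the product is $0$ if $\pi'_X(x)=0$. Then $D$ is continuous, takes values in $[0,1]$, and is 1-Lipschitz in $\pi$. It is convex in $\pi'$, because the subtracted term is the perspective of a concave function. Since $\|\pi-\pi'\|=2\sum_x\max_S(\pi(x,S)-\pi'(x,S))$, we have
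$$\|\pi-\pi'\|\le\varepsilon/2+2kD(\pi,\pi').\tag{1}$$

▶ **Definition 4** (Closeness). *Write $\pi\approx\pi'$ if $D(\pi,\pi')=0$. The neighbourhood and the hull of a rule are*
$$N_\varepsilon\Gamma=\{\pi':\pi\approx\pi'\text{ for some }\pi\in\Gamma\},\qquad H_\varepsilon\Gamma=\big\{\pi':\pi'\in\operatorname{conv}\{\pi\in\Gamma:\pi\approx\pi'\}\big\}.$$

Taking $S=Y_x$ shows that close profiles have the same book. Taking complements shows that closeness is symmetric. Their entries agree up to a factor $e^\varepsilon$, so they have the same support. Both new sets are closed, the hull by Carathéodory's theorem, and $\Gamma\subseteq H_\varepsilon\Gamma\subseteq N_\varepsilon\Gamma$.

### 3.3 The characterization

▶ **Theorem 5.** *Let $\Gamma$ be a rule and $\alpha>0$.*

1. *For each $\varepsilon>0$, the rule is $(\alpha,\varepsilon)$-implementable if and only if $g(H_\varepsilon\Gamma)=1$. One can then achieve $(\alpha,e^{-\sqrt n})$-input-DP and $(\varepsilon,0)$-correlated-output-DP.*
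2. *It is $(\alpha,\varepsilon)$-implementable for every $\varepsilon>0$ if and only if $g(\Gamma)=1$.*
3. *If correlated-output-DP is not required, it is always implementable.*

The criterion does not depend on the input budget $\alpha$. Sufficiency follows from the mechanism of §4.1. For necessity, we extract a section from an arbitrary mechanism.

Given a book $\mu$, cut $[0,1)$ into consecutive half-open intervals of lengths $\mu(x)$, in a fixed order. For $u\in[0,1)$, let $\mathbf x(\mu,u)$ give client $i$ the label of the interval containing $(i-1+u)/n$. The *mean map* of a mechanism is
$$f(\mu)=\int_0^1F(\mathbf x(\mu,u))\,du,\qquad\text{where }F(\mathbf x)=\mathbb E_{\mathbf x}\hat\pi.$$

▶ **Lemma 6.** *The mean map $f$ of an $(\alpha,\varepsilon,\delta)$-round-DP mechanism is a section, and for all $\mu,u$,*
$$\mathbb E_{\mathbf x(\mu,u)}D(\hat\pi,f(\mu))\le\xi:=C(\delta+n^{-1/2}),$$
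*where $C$ depends only on $m$ and $\alpha$. Moreover, for each rule $\Gamma$ and $\gamma_0>0$ there is $c_0=c_0(\Gamma,\varepsilon,\gamma_0)>0$ such that*
$$d(f(\mu),N_\varepsilon\Gamma)\ge\gamma_0\quad\Longrightarrow\quad\Pr\nolimits_{\mathbf x(\mu,0)}[d(\hat\pi,\Gamma)\le c_0]\le\xi/c_0.$$

Proofs not given in the main text are in Appendix A.

## 4 Round-differentially-private mechanisms for general rules

### 4.1 Round-DP sampling

A *plan* assigns to each book $\mu$ a finitely supported distribution $P_\mu$ on profiles, each of which is close to the mean $\bar\pi_\mu$ of $P_\mu$. The book of $\bar\pi_\mu$ need not be exactly $\mu$. For example, every section $f$ gives a plan of point masses at $f(\mu)$.

> **rDP-Sample.** The parameters are a plan, $\alpha>0$, $\delta\in(0,1)$ and $\tau\in(0,1]$. Let $\mu$ be the empirical distribution of the inputs.
>
> **1. Noisy book.** Draw $Z\in\mathbb R^X$ with independent Laplace entries of scale $2/\alpha$. Reset $Z$ to $0$ if $\|Z\|_\infty>B:=\frac2\alpha\ln\frac{k(1+e^\alpha)}\delta$. Let $\tilde\mu$ be the book with denominator $n$ nearest to $\mu+Z/n$, with ties broken in a fixed order.
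>
> **2. Target profile.** Draw $\pi\sim P_{\tilde\mu}$.
>
> **3. Individual outputs.** Independently for each client, draw $y_i\sim q_\pi(\cdot|x_i)$, where
> $$q_\pi(y|x)=\frac{\pi(x,y)+\tau}{\pi_X(x)+\tau|Y_x|}.$$

**Figure 1** The rDP-Sample algorithm.

We always have $\|\tilde\mu-\mu\|\le\rho:=2kB/n$. Put $\theta=\tau^2\min\{\varepsilon,1\}/(8m)$.

▶ **Lemma 7.** *The following hold even if $(\tilde\mu,\pi)$ is published.*

1. *rDP-Sample is $(\alpha,\delta)$-input-DP.*
2. *We have $\|\mu\otimes q_\pi-\pi\|\le\|\mu-\pi_X\|+2m\tau$ and $\mathbb E\|\hat\pi-\mu\otimes q_\pi\|\le\sqrt{m/n}$.*
3. *If $\|\bar\pi_\nu-\bar\pi_{\nu'}\|\le\theta$ whenever $\|\nu-\nu'\|\le2\rho$, then rDP-Sample is $(\varepsilon,0)$-correlated-output-DP.*

This gives a general technique, of the kind requested in [6], for all convex rules.

▶ **Corollary 8.** *If the profiles of $\Gamma$ with any given book form a convex set, then $\Gamma$ is $(\alpha,\varepsilon)$-implementable for all $\alpha,\varepsilon>0$.*

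**Proof.** Approximate selection gives a continuous $h$ such that $h(\mu)$ is within $\gamma$ of a profile of $\Gamma$ whose book is within $\gamma$ of $\mu$. By the first inequality of Lemma 7(2), the section $\mu\otimes q_{h(\mu)}$ stays within $3\gamma+2m\tau$ of $\Gamma$. Hence $g(\Gamma)=1$. ◀

### 4.2 The number of clients

Let $\Lambda(\gamma)\in[1,\infty]$ be the infimum of the Lipschitz constants of sections that stay within $\gamma$ of $\Gamma$.

▶ **Theorem 9.** *Let $\alpha,\varepsilon,\eta\in(0,1]$, $n\ge2$ and $0<\delta\le1/n$. The following hold with $C$ depending only on $m$.*

1. *If an $(\alpha,\varepsilon,\delta)$-round-DP mechanism has error at most $\gamma$, then*
$$\Lambda\big(\gamma+\varepsilon/2+C/\sqrt n\big)\le C\,(1+\alpha\sqrt n+\alpha\varepsilon n).$$
2. *If $n\ge C\Lambda(\gamma)\ln(2/\delta)/(\eta^2\alpha\varepsilon)$, then such a mechanism exists with error at most $\gamma+\eta$.*

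For $n\ge\varepsilon^{-2}+(\alpha\varepsilon)^{-1}$, the first bound reads $n=\Omega(\Lambda/(\alpha\varepsilon))$. In this range, up to the logarithm and the slack in accuracy, the required market size is the Lipschitz constant divided by the *product* of the two budgets.

### 4.3 Public seeds

An *$r$-seeded mechanism* is a list of $r$ mechanisms, each of them round-DP. A public uniform seed, independent of the inputs, selects the one to run. This is a relaxation of round-DP, since whatever the seed itself says about an honest output is no longer protected.

Let $\beta_r(\Gamma)$ be the infimum of
$$\limsup_{n\to\infty}\ \max_{\mathbf x}\Pr\nolimits_{\mathbf x}[d(\hat\pi,\Gamma)>\gamma_n]$$
over all sequences $\gamma_n,\delta_n\to0$ and all sequences of $r$-seeded $(\alpha,\varepsilon,\delta_n)$-round-DP mechanisms.

▶ **Theorem 10.** *Every rule has $g(\Gamma)\le k$. For all $\alpha,\varepsilon>0$ and $r\ge1$,*
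$$\min\Big\{1,\frac{g(N_\varepsilon\Gamma)-1}{r}\Big\}\le\beta_r(\Gamma)\le\min\Big\{1,\frac{g(\Gamma)-1}{r}\Big\}.$$
*The two bounds coincide for all sufficiently small $\varepsilon$, depending on $\Gamma$.*

## 5 Applications

### 5.1 Double auctions

An order in [6, §4.2] consists of a direction and a bit array marking the acceptable prices in $[l]$. Its output says whether it is filled, and dummies are never filled. Let $\mathrm{buy}_a(\mu)$ and $\mathrm{sell}_a(\mu)$ be the masses of buyers and sellers accepting price $a$, and put
$$\mathrm{OPT}(\mu)=\max_a\min\{\mathrm{buy}_a(\mu),\mathrm{sell}_a(\mu)\}.$$

Call a profile *uniform-price* if some price is accepted by all its filled orders. The rule $\Gamma^{\mathrm{opt}}$ consists of the uniform-price profiles that fill mass $\mathrm{OPT}$ on each side. For $c\in(0,1]$, the much weaker rule $\Gamma^c$ consists of the uniform-price profiles with total filled mass at least $c\cdot\mathrm{OPT}$. It does not require the two sides to balance.

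▶ **Theorem 11.** *Fix $l\ge2$, $c\in(0,1]$ and $\alpha,\varepsilon>0$.*

1. *Every rule with $\Gamma^{\mathrm{opt}}\subseteq\Gamma\subseteq\Gamma^c$ has genus $l$ and $\beta_r(\Gamma)=\min\{1,(l-1)/r\}$.*
2. *Suppose an $(\alpha,\varepsilon,\delta)$-round-DP mechanism only fills orders accepting a common price. Then on some input with at least $n/(2l)-1$ pairs matchable at one price, it fills fewer than $cn$ orders with probability $1-O(\delta+n^{-1/2})$.*
3. *If only limit orders are allowed, then $\Gamma^{\mathrm{opt}}$ has genus $1$ and is $(\alpha,\varepsilon)$-implementable.*

Here a limit order accepts an initial segment of prices if it buys, and a final segment if it sells. In part 3 the curator may publish a price that is valid for its target profile. As Definition 2 allows, a vanishing fraction of the fills may violate that price.

**The auction of [6].** Theorem 15 of [6] asserts that their rDP-double-auction is round-DP. It publishes a price drawn by the exponential mechanism, and public outputs belong to the adversary's view [6, §3.1]. Suppose one honest buyer accepts only price 1 and everyone else submits a dummy. All utilities are zero, so the price is uniform. Fuzzy matching fills the buyer with positive probability at price 1, and never otherwise. The event that the price is not 1 has probability $0$ given a fill, and at least $1-1/l$ given no fill. The claim therefore fails for every $\delta^{\mathsf{out}}<1-1/l$. By Theorem 11, no other way of choosing the price preserves both privacy and volume for unrestricted bit arrays.

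### 5.2 Order routing and majority decisions

Suppose there are two venues, and each non-dummy order is either tied to one of them or free. The curator privately routes the free orders. The *routing rule* requires an equilibrium: free orders go only to a venue of maximum total load. Input-private mediators exist for all large aggregative games [8].

▶ **Proposition 12.** *The routing rule is not $(\alpha,\varepsilon)$-implementable for any $\alpha,\varepsilon>0$.*

Other rules have a sharp threshold. Let inputs and outputs be bits, with input $0$ serving as the dummy, and fix $b\in(0,1/2)$. The *majority rule* requires that some bit held by at least half of the clients is returned to at least a $1-b$ fraction of them.

▶ **Proposition 13.** *The majority rule is $(\alpha,\varepsilon)$-implementable if and only if $\varepsilon\ge2\ln\frac{1-b}{b}$.*

### 5.3 Wait-free tasks

Let $\mathcal C$ be a colorless task, with one input value serving as the dummy and $Y_x=Y$ for all $x$. Fix $0<\kappa<1/k$. The rule $\Gamma_{\mathcal C}$ consists of the profiles whose output marginal $\pi_Y$ satisfies
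$$\operatorname{supp}\pi_Y\in\mathcal C\big(\{x:\pi_X(x)\ge\kappa\}\big).$$
By monotonicity, this is a finite union of closed polytopes, which are rational if $\kappa$ is.

▶ **Theorem 14.** *For any $\alpha,\varepsilon>0$, the rule $\Gamma_{\mathcal C}$ is $(\alpha,\varepsilon)$-implementable if and only if $\mathcal C$ is wait-free solvable by $k$ processes. Hence implementability is undecidable for rules given as finite unions of rational polytopes, even when $k=3$.*

**Proof.** Close profiles have equal books and supports, so $H_\varepsilon\Gamma_{\mathcal C}=\Gamma_{\mathcal C}$. By Theorem 5, it suffices to show that the genus is one exactly when the map $\varphi$ of §2 exists.

Given $\varphi$, let $\mu^\circ$ be the normalization of $(\mu-\kappa)_+$. The product distribution $\mu\times\varphi(\mu^\circ)$ defines a section with values in $\Gamma_{\mathcal C}$.

Conversely, let a section $f$ stay within $\gamma<\min\{\kappa,1/|Y|\}$ of $\Gamma_{\mathcal C}$. Let $\varphi(\mu)$ be the normalization of $(f(\mu)_Y-\gamma)_+$, which is continuous. Choose $\pi\in\Gamma_{\mathcal C}$ within $\gamma$ of $f(\mu)$. Then $\operatorname{supp}\varphi(\mu)\subseteq\operatorname{supp}\pi_Y$, and every $x$ with $\pi_X(x)\ge\kappa$ lies in $\operatorname{supp}\mu$. So $\operatorname{supp}\varphi(\mu)\in\mathcal C(\operatorname{supp}\mu)$. ◀

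## 6 Future work

Our constants depend on the number of possible inputs and outputs, in places exponentially. It would be interesting to determine the cost of convex rules when these sets grow with the market. We also leave open whether the limit order auction can be implemented with no price violation at all.

## A Proofs

We first derive Theorem 5 from Lemmas 6 and 7, and then prove the two lemmas. The remaining results follow in order.

**Proof.** (Theorem 5) *Necessity in part 1.* Let $f_n$ be the mean maps of an implementing sequence. We show that $\max_\mu d(f_n(\mu),H_\varepsilon\Gamma)\to0$.

Otherwise, along a subsequence, $f_n(\mu_n)\to\pi^*\notin H_\varepsilon\Gamma$. Let $Q_n$ be the law of $\hat\pi$ on input $\mathbf x(\mu_n,u)$ with $u$ uniform. Its mean is $f_n(\mu_n)$. Pass to a weak limit $Q$, whose mean is $\pi^*$. The vanishing error gives $\int d(\pi,\Gamma)\,dQ=0$. Lemma 6 and the uniform continuity of $D$ give $\int D(\pi,\pi^*)\,dQ=0$. Thus $Q$ is supported on the compact set $\{\pi\in\Gamma:\pi\approx\pi^*\}$. Its mean lies in the convex hull of that set, a contradiction.

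*Sufficiency in part 1.* Fix $\tau$, and take a section $f$ that stays within $\theta/3$ of $H_\varepsilon\Gamma$. For each $\mu$, choose $\bar\pi_\mu\in H_\varepsilon\Gamma$ within $\theta/3$ of $f(\mu)$. The definition of the hull supplies a plan with these means and with supports in $\Gamma$.

Run rDP-Sample with $\delta=e^{-\sqrt n}$, so that $\rho\to0$. By uniform continuity of $f$, the hypothesis of Lemma 7(3) holds for large $n$. By Lemma 7(2), the error is at most $\rho+\theta/3+2m\tau+\sqrt{m/n}$. Now let $\tau$ tend to zero sufficiently slowly with $n$.

*Part 2.* We claim that
$$g(N_\varepsilon\Gamma)=g(H_\varepsilon\Gamma)=g(\Gamma)\quad\text{for all sufficiently small }\varepsilon.\tag{2}$$
The inclusions give $g(N_\varepsilon\Gamma)\le g(H_\varepsilon\Gamma)\le g(\Gamma)$, so if $g(\Gamma)=1$ there is equality for every $\varepsilon$. Otherwise there is $\gamma_0>0$ such that any $g(\Gamma)-1$ sections are simultaneously farther than $\gamma_0$ from $\Gamma$ at some book. By (1), they are then farther than $\gamma_0-\varepsilon/2$ from $N_\varepsilon\Gamma$. This proves (2) for $\varepsilon<2\gamma_0$, and part 2 follows from part 1.

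*Part 3.* Let $P_\mu$ be a point mass at any profile of $\Gamma$ with book $\mu$. Apply Lemma 7(1) and (2) with $\tau\to0$. ◀

**Proof.** (Lemma 6) *Step 1: output privacy gives concentration.* We show that, for every $\mathbf x$,
$$\mathbb E_{\mathbf x}D(\hat\pi,F(\mathbf x))\le2^m(\delta+n^{-1/2}).\tag{3}$$

Fix $x$ and a nonempty $S\subseteq Y_x$, and let $I=\{i:x_i=x\}$. For $i\in I$, put
$$p_i=\Pr[y_i\in S],\qquad q_i=\Pr[y_i\in S\mid y_1,\dots,y_{i-1}].$$
The event $A=\{q_i>T(p_i)\}$ is determined by $y_1,\dots,y_{i-1}$, hence by $V_i$. If $0<p_i<1$, correlated-output-DP gives
$$\frac{\mathbb E[q_i1_A]}{p_i}\le e^\varepsilon\,\frac{\mathbb E[(1-q_i)1_A]}{1-p_i}+\delta.$$
Multiply by $p_i(1-p_i)$ and use the identity
$$q(1-p)-e^\varepsilon p(1-q)=(1-p+e^\varepsilon p)\,(q-T(p)).\tag{4}$$
We obtain $\mathbb E(q_i-T(p_i))_+\le\delta$. This also holds if $p_i\in\{0,1\}$, since then $q_i=p_i=T(p_i)$. Now write
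$$\hat\pi(x,S)=\frac1n\sum_{i\in I}\big(1[y_i\in S]-q_i\big)+\frac1n\sum_{i\in I}\big(q_i-T(p_i)\big)+\frac1n\sum_{i\in I}T(p_i).$$
The first term is a sum of martingale differences and has second moment at most $1/n$. The positive part of the second has mean at most $\delta$. By concavity, the third is at most the quantity subtracted for $(x,S)$ in $D(\hat\pi,F(\mathbf x))$. Summing over the at most $2^m$ pairs $(x,S)$ proves (3).

*Step 2: input privacy transfers it.* Let $\phi:\Delta(W)\to[0,2]$ be 1-Lipschitz, and let $\mathbf x,\mathbf x'$ be neighbours at $i$. Replacing the $i$-th pair by a fixed element of $W$ moves $\hat\pi$ by at most $2/n$. The result is the same function of $V_i$ under both inputs. Integrating the input-DP inequality over level sets gives
$$\mathbb E_{\mathbf x}\phi(\hat\pi)\le e^\alpha\,\mathbb E_{\mathbf x'}\phi(\hat\pi)+\zeta,\qquad\zeta=2\delta+4e^\alpha/n.\tag{5}$$
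Any change of one input takes at most two neighbour steps, passing through $\bot$.

*Step 3: interpolation.* The empirical distribution of $\mathbf x(\mu,u)$ averages to $\mu$ over $u$, so $f(\mu)_X=\mu$. Replacing $\mu$ by $\mu'$ moves each of the $k-1$ cut points by at most $\|\mu-\mu'\|/2$. Hence
$$\int_0^1\#\{i:x_i(\mu,u)\ne x_i(\mu',u)\}\,du\le nk\|\mu-\mu'\|/2,\tag{6}$$
and $f$ is continuous.

For fixed $\mu$, the vectors $\mathbf x(\mu,u)$ and $\mathbf x(\mu,u')$ differ only at clients whose cell $[(i-1)/n,i/n)$ contains a cut point. They are therefore at most $2k$ neighbour steps apart. By (3) and (5),
$$\mathbb E_{\mathbf x(\mu,u)}D\big(\hat\pi,F(\mathbf x(\mu,u'))\big)\le e^{2k\alpha}\big(2^m(\delta+n^{-1/2})+2k\zeta\big).$$
Integrate over $u'$ and use the convexity of $D$ in its second argument. This gives the bound $\xi$.

*Step 4: failure.* On the compact set of pairs $(\pi,\pi')$ with $d(\pi',N_\varepsilon\Gamma)\ge\gamma_0$, the continuous function $d(\pi,\Gamma)+D(\pi,\pi')$ has no zero. So it is at least some $2c_0>0$. Under the hypothesis of the last claim, $d(\hat\pi,\Gamma)\le c_0$ thus forces $D(\hat\pi,f(\mu))\ge c_0$. Markov's inequality finishes the proof. ◀

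**Proof.** (Lemma 7) *Part 1.* The vector of input counts has sensitivity 2, so without the reset $\tilde\mu$ is $\alpha$-DP [11]. The reset has probability at most $\delta/(1+e^\alpha)$, so with it $\tilde\mu$ is $(\alpha,\delta)$-DP. The view $V_i$ is a randomized function of $\tilde\mu$ and the other clients' inputs.

*Part 2.* The measure obtained by adding $\tau$ to every entry of $\pi$ is at distance $m\tau$ from both $\pi$ and $\pi_X\otimes q_\pi$. Also $\|\mu\otimes q_\pi-\pi_X\otimes q_\pi\|=\|\mu-\pi_X\|$. This proves the first inequality, for any book and profile. Given $\pi$, the vector $\hat\pi$ is an average of $n$ independent random unit vectors and has mean $\mu\otimes q_\pi$. Its mean squared Euclidean deviation is at most $1/n$, which gives the second.

*Part 3.* Fix a client $i$ with input $x$ and a set $\emptyset\ne S\subsetneq Y_x$. Write $\bar\pi=\bar\pi_{\tilde\mu}$ and
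$$q=q_\pi(S|x),\qquad\bar q=q_{\bar\pi}(S|x),\qquad p=\Pr[y_i\in S].$$
The kernel $q_\pi$ is affine in $\pi$ among profiles with a fixed book, so $p=\mathbb Eq=\mathbb E\bar q$. Also, $q_\pi(S|x)$ is $1/\tau$-Lipschitz in $\pi$. Any two possible values of $\tilde\mu$ are within $2\rho$ of each other, so $|p-\bar q|\le\theta/\tau$ always.

Let $s=|S|/|Y_x|\in[1/m,1-1/m]$ and $t=\tau|Y_x|/(\pi_X(x)+\tau|Y_x|)\ge\tau/2$. Then
$$(q,p)=(1-t)\big(\pi(S|x),\bar\pi(S|x)\big)+t\,(s,s'),\qquad s'=s+(p-\bar q)/t,$$
where the first term is absent if $\pi_X(x)=0$. We have $|s'-s|\le2\theta/\tau^2=\min\{\varepsilon,1\}/(4m)$. The log-odds function has slope at most $4m$ on $[\frac1{2m},1-\frac1{2m}]$, so $s\le T(s')$. Moreover $\pi(S|x)\le T(\bar\pi(S|x))$, because $\pi\approx\bar\pi$. Concavity of $T$ gives $q\le T(p)$.

Given $(\tilde\mu,\pi)$, the output $y_i$ is independent of $V_i$. So by (4), every event $A$ about $V_i$ satisfies
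$$\Pr[A\mid y_i\in S]=\frac{\mathbb E[1_Aq]}p\le e^\varepsilon\,\frac{\mathbb E[1_A(1-q)]}{1-p}=e^\varepsilon\Pr[A\mid y_i\notin S].\qquad◀$$

**Proof.** (Theorem 9) *Part 1.* Let $f$ be the mean map. By (1) and Lemma 6,
$$d(f(\mu),\Gamma)\le\gamma+\varepsilon/2+C/\sqrt n.$$
By (1) and (3), also $\mathbb E_{\mathbf x}\|\hat\pi-F(\mathbf x)\|\le s:=\varepsilon/2+C/\sqrt n$ for every $\mathbf x$.

For neighbours $\mathbf x,\mathbf x'$, let $v$ be the sign vector of $F(\mathbf x')-F(\mathbf x)$. Let $\phi_+$ and $\phi_-$ be the positive and negative parts of $\pi\mapsto\langle v,\pi-F(\mathbf x)\rangle$. Under $\mathbf x$ they have the same mean, which is at most $s/2$. Applying (5) to each, in opposite directions, gives
$$\|F(\mathbf x')-F(\mathbf x)\|=\mathbb E_{\mathbf x'}[\phi_+-\phi_-]\le(e^\alpha-e^{-\alpha})\frac s2+2\zeta\le2\alpha s+\frac{26}n.$$
By (6), $f$ has Lipschitz constant at most $k(2\alpha sn+26)$, as required.

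*Part 2.* Take a $2\Lambda(\gamma)$-Lipschitz section within $\gamma$ of $\Gamma$. Run its point-mass plan with $\tau=\eta/(6m)$. The bound on $n$ ensures $4\rho\Lambda(\gamma)\le\theta$, $\rho\le\eta/3$ and $\sqrt{m/n}\le\eta/3$. Lemma 7 gives the claim. ◀

**Proof.** (Theorem 10) *The genus is at most $k$.* Take the barycentric subdivision of a triangulation of $\Delta(X)$ with mesh at most $\gamma$. Color each vertex by the dimension of the face whose barycenter it is. There are $k$ colors, and no simplex repeats one.

For each vertex $v$, let $\lambda_v$ be its barycentric coordinate function, and choose a kernel $q_v$ with $v\otimes q_v\in\Gamma$. Fix any kernel $q_0$ and put
$$f_a(\mu)=\mu\otimes\Big(q_0+\sum_{v\text{ of color }a}\min\{1,k\lambda_v(\mu)\}\,(q_v-q_0)\Big).$$
At most one summand is nonzero, so $f_a$ is a section. Every $\mu$ has a vertex $v$ with $\lambda_v(\mu)\ge1/k$. For its color $a$, the profile $f_a(\mu)=\mu\otimes q_v$ is within $\|\mu-v\|\le\gamma$ of $\Gamma$.

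*Lower bound.* Let $h=\min\{r,g(N_\varepsilon\Gamma)-1\}$, and assume $h\ge1$. There is $\gamma_0>0$ such that any $h$ sections are simultaneously at distance at least $\gamma_0$ from $N_\varepsilon\Gamma$ at some book $\mu$. Apply this to the mean maps of the first $h$ mechanisms. By Lemma 6, on input $\mathbf x(\mu,0)$ the seeded mechanism has $d(\hat\pi,\Gamma)>c_0$ with probability at least $(h/r)(1-\xi/c_0)$. This tends to $h/r$.

*Upper bound.* Let $g=g(\Gamma)$ and $\gamma\in(0,1)$. Choose sections $f_1,\dots,f_g$ whose distances $d_a(\mu)=d(f_a(\mu),\Gamma)$ satisfy $\min_ad_a\le\gamma$. Choose disjoint closed intervals $I_1,\dots,I_r\subset(\gamma,2\gamma)$ of positive length. Let $\chi_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ left of $I_j$ and to $0$ right of it. Define sections recursively by
$$h_{j,g}=f_g,\qquad h_{j,a}=\chi_j(d_a)\,f_a+(1-\chi_j(d_a))\,h_{j,a+1}\quad(a<g).$$

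Fix $\mu$. For all but at most $g-1$ seeds $j$, none of $d_1(\mu),\dots,d_{g-1}(\mu)$ lies in $I_j$. For such a seed, $h_{j,1}(\mu)=f_a(\mu)$ for the first $a<g$ with $d_a(\mu)$ left of $I_j$. If there is no such $a$, then $h_{j,1}(\mu)=f_g(\mu)$ and $d_g(\mu)\le\gamma$. In both cases $h_{j,1}(\mu)$ is within $2\gamma$ of $\Gamma$.

Let seed $j$ run rDP-Sample on the point-mass plan of $h_{j,1}$, with $\tau=\gamma^2$ and $\delta=e^{-\sqrt n}$. For large $n$, Lemma 7 gives privacy and $\mathbb E\|\hat\pi-h_{j,1}(\mu)\|=O(\gamma^2)$. By Markov's inequality, $\Pr[d(\hat\pi,\Gamma)>3\gamma]\le(g-1)/r+O(\gamma)$. Let $\gamma\to0$ slowly with $n$. The last claim of the theorem is (2). ◀

**Proof.** (Theorem 11) *Part 1.* Let $f_a$ fill mass $\min\{\mathrm{buy}_a,\mathrm{sell}_a\}$ on each side, pro rata among the orders accepting $a$. This is continuous, also where a side becomes empty, since the filled mass then tends to zero. At every book some $f_a$ lies in $\Gamma^{\mathrm{opt}}$. Hence $g(\Gamma^{\mathrm{opt}})\le l$.

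For $\lambda\in\Delta([l])$, let $\mu_\lambda$ have, for each $a$, buyers and sellers of mass $\lambda_a/2$ each who accept only price $a$. Then $\mathrm{OPT}(\mu_\lambda)\ge1/(2l)$. Put $\gamma=c/(10l)$. We claim:

$(*)$ *Any family of fewer than $l$ sections is simultaneously farther than $\gamma$ from $\Gamma^c$ at some $\mu_\lambda$.*

For a section $f$, let $v_a(\lambda)\le\lambda_a$ be the mass of filled orders accepting $a$ in $f(\mu_\lambda)$. Suppose $f(\mu_\lambda)$ is within $\gamma$ of a profile of $\Gamma^c$ with price $a$. Then $\sum_{a'\ne a}v_{a'}\le\gamma$. As $\mathrm{OPT}$ is 1-Lipschitz, the total filled mass is at least $c/(2l)-2\gamma=3\gamma$. So $a$ is the unique index with $v_a\ge2\gamma$, and we say that $f$ *clears $\lambda$ at $a$*.

Suppose a finite family of sections clears every $\lambda$. Let $K_a$ be the set of $\lambda$ that some member clears at $a$. These sets are closed and cover the simplex, and $\lambda_a>0$ on $K_a$. By the KKM lemma, some $\lambda$ is cleared at all $l$ prices. This takes $l$ different sections, proving $(*)$.

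Close profiles have the same book and support, and entries within a factor $e^\varepsilon$. Thus $N_\varepsilon\Gamma^c\subseteq\Gamma^{c'}$ with $c'=ce^{-\varepsilon}$. Applying $(*)$ to $c'$ gives
$$l\ge g(\Gamma^{\mathrm{opt}})\ge g(\Gamma)\ge g(N_\varepsilon\Gamma)\ge g(\Gamma^{c'})\ge l.$$
Theorem 10 completes part 1.

*Part 2.* By $(*)$, the mean map is farther than $c'/(10l)$ from $N_\varepsilon\Gamma^c$ at some $\mu_\lambda$. The input $\mathbf x(\mu_\lambda,0)$ has at least $n/(2l)-1$ pairs matchable at one price. By Lemma 6, on this input $\hat\pi\notin\Gamma^c$ with probability $1-O(\xi)$. Since $\hat\pi$ is uniform-price, its filled mass is then below $c$.

*Part 3.* On each side, fill mass $\mathrm{OPT}(\mu)$ in order of price priority. This is continuous in $\mu$. At a price attaining $\mathrm{OPT}$, the accepting orders on each side form an initial segment of the priority order with mass at least $\mathrm{OPT}$. So all filled orders accept that price, and the section lies in $\Gamma^{\mathrm{opt}}$. Apply Theorem 5. ◀

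**Proof.** (Proposition 12) Each book has at most three equilibria: all free orders at one venue, all at the other, or the unique proper split that equalizes the loads. Distinct equilibria have distinct supports, so $H_\varepsilon\Gamma=\Gamma$.

Suppose a section stays within $\gamma<1/9$ of $\Gamma$. Consider the books with free mass $1/3$ and tied masses $t$ and $2/3-t$, for $t\in[0,2/3]$. Let $z(t)$ be the free mass that the section sends to the first venue. At the two endpoints one venue leads by at least $1/3$, so $z(0)\le\gamma$ and $z(2/3)\ge1/3-\gamma$. By continuity there are $t_1<t_2$ with $z(t_1)=1/9$ and $z(t_2)=2/9$.

At both points the nearby equilibrium splits the free orders, so its loads are equal. Hence $|2(t_j+z(t_j))-1|\le\gamma$ for $j=1,2$. This gives $t_1-t_2\ge1/9-\gamma>0$, a contradiction. So $g(H_\varepsilon\Gamma)>1$, and Theorem 5 applies. ◀

**Proof.** (Proposition 13) The stated condition is equivalent to $T(b)\ge1-b$. Let $p(\pi)$ denote the mass of output 1.

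Suppose the condition holds, and let $\mu^*$ be the tied book. For $p\in[b,1-b]$, the profile $\mu^*\times\mathrm{Ber}(p)$ is a convex combination of $\mu^*\times\mathrm{Ber}(b)$ and $\mu^*\times\mathrm{Ber}(1-b)$. Both lie in $\Gamma$ and are close to it, so it lies in $H_\varepsilon\Gamma$. Take the section $\mu\times\mathrm{Ber}(p)$, where $p$ rises continuously from $b$ to $1-b$ in a short interval of books around $\mu^*$ and is constant on either side. Shrinking the interval shows $g(H_\varepsilon\Gamma)=1$.

Suppose the condition fails, so that $b':=T^{-1}(1-b)\in(b,1-b)$. If $\pi'\in H_\varepsilon\Gamma$ has $p(\pi')>b$, then some $\pi\in\Gamma$ close to it has $p(\pi)>b$, and hence $p(\pi)\ge1-b$. Concavity gives $p(\pi)\le T(p(\pi'))$, so $p(\pi')\ge b'$. Thus $p$ takes no value in $(b,b')$ on the hull. On the hull we also have $p\le b$ near the all-zero book and $p\ge1-b$ near the all-one book. By the intermediate value theorem, no section approximates the hull sufficiently well. Theorem 5 gives both directions. ◀
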